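\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tq}{\tilde q}
\newcommand{\bz}{\mathbf z}

\title{A One-Step Proof of the Uncertainty Quantification Bounds\\
for Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the uncertainty quantification bounds of Birmpa and
Katsoulakis for Markov Random Fields. Their main theorem has two parts, one for
general quantities of interest and one for sufficient statistics. We treat both
by a single application of the inequality $e^{E[X]}\le E[e^X]$, with no
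variational principle, no auxiliary measure and no computation of a
Kullback--Leibler divergence. The first part is proved as stated. The second
part is false as printed, already for one spin: its denominator $(1-C)\lambda$
has to be $\lambda\mp C$. We prove the corrected bound for every real $C$, and
show that it agrees with the printed one at all values of $C$ and $\lambda$
where the latter is valid in general. The analytic step is classical; the
simplification consists in removing the steps around it. As an application we
correct the corresponding finite-size bound for the Ising magnetization.
\end{abstract}

\noindent\textbf{Key words.} Markov Random Fields, Uncertainty Quantification,
Jensen's inequality, sufficient statistics, Ising model

\smallskip
\noindent\textbf{AMS subject classifications.} 62H22, 82B20, 94A17

\section{Introduction}
A Markov Random Field (MRF) describes many dependent random variables through
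potentials attached to the cliques of an undirected graph, \cite{KF}. In
applications both the graph and the potentials are known only approximately.
One therefore wants to know how far the expectation of a quantity of interest
(QoI) can move when they are changed. This is the uncertainty quantification
(UQ) problem studied by Birmpa and Katsoulakis in \cite{BK}. All references to
that paper are to its arXiv version.

\medskip
\noindent\textbf{Model Uncertainty in MRFs:}
Let $q$ be a baseline model and $\tq$ an alternative model on the same nodes.
In \cite{BK} their discrepancies are collected in a positive function $\Phi$,
the \emph{total excess factor}, for which $\tq\propto\Phi q$. The main theorem,
\cite[Theorem~4.1]{BK}, bounds $E_{\tq}[f]$ from above and below by
expectations under $q$. Part (a) concerns an arbitrary QoI $f$. Part (b)
concerns a QoI that enters the excess factor as $\Phi=e^{Cf+\kappa}$, with
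$C<1$ and $C\ne0$.

The proof in \cite{BK} computes the ratio of the partition functions, the
likelihood ratio, and two formulas for the Kullback--Leibler (KL) divergence
$R(\tq\|q)=E_{\tq}[\log(\tq/q)]$. It then introduces a tilted measure,
compares the divergences relative to $q$ and to that measure, quotes the
nonnegativity of the second, and rescales $f$. Part (b) calls for a second pass
through this argument and a rearrangement.

\medskip
\noindent\textbf{Main results:}
We replace these steps by the line
\begin{equation}\label{eq:intro}
 \exp E_{\tq}\big[(t-C)f-\kappa\big]\;\le\;
 E_{\tq}\Big[\frac{e^{tf}}{\Phi}\Big]\;=\;\frac{E_q[e^{tf}]}{E_q[\Phi]},
 \qquad t\in\mathbb R .
\end{equation}
Solving it for $E_{\tq}[f]$ gives the bounds for sufficient statistics, and
part (a) is the case $C=0$ (Theorem~\ref{thm:main}). Its equality case gives
the tightness of the bounds (Theorem~\ref{thm:tight}).

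The coefficient of $f$ in \eqref{eq:intro} is $t-C$, whereas the printed part
(b) corresponds to $(1-C)t$. The printed statement is false for every
admissible $C$ (Example~\ref{ex:spin}), so what we prove is its corrected form.
Proposition~\ref{prop:printed} shows that the correction keeps every generally
valid case of the original. The restrictions on $C$ disappear.

\medskip
\noindent\textbf{Demonstration of the bounds:}
The purpose of part (b) in \cite{BK} is to bound the magnetization of a
perturbed Ising model. The corrected statement does this for arbitrary external
fields (Corollary~\ref{cor:ising}). When the two models have the same field, it
returns the finite-size bound of \cite{BK} with the same constant.

\medskip
\noindent\textbf{Related methods:}
For general probability measures, the bound in part (a) and its tightness come
from \cite{CD,DKPP,GKRW}; see \cite{KRW} for Gibbs measures and \cite{BFKR} for
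Bayesian networks. In that literature it is usually derived from the Gibbs, or
Donsker--Varadhan, variational principle \cite{DE}. The shortest proof we know
of the underlying inequality $E_{\tq}[g]\le\log E_q[e^g]+R(\tq\|q)$ changes the
measure and applies Jensen's inequality once. It is standard in PAC-Bayesian
theory, \cite[Lemma~17]{GLLMR}, \cite[Theorem~4.27]{Se}, and the same argument
proves the Gibbs--Bogoliubov inequality, \cite[Appendix~B]{Ta}.

The step in \eqref{eq:intro} is this classical one. We claim neither a new nor
a shorter proof of that abstract inequality, and for part (a) taken alone our
argument is the classical one written in terms of $\Phi$. The gain concerns the
theorem as a whole. If one only inserts the classical proof into \cite{BK}, the
divergence must still be evaluated in two ways and the second result
rearranged. Applied directly to $e^{tf}/\Phi$, the step gives both parts at
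once. The idea of moving the term $CE_{\tq}[f]$ to the left-hand side is due to
\cite{BK}. We are not aware of an earlier correction of part (b).

Section~\ref{sec:prel} fixes notation and Section~\ref{sec:form} describes the
alternative models. The theorem and its proof are in Section~\ref{sec:main},
and the Ising model is treated in Section~\ref{sec:ising}. The Appendix holds
the proofs of tightness and of the Ising bound, neither of which is needed for
the main theorem.

\section{Preliminaries}\label{sec:prel}

\subsection{MRFs and reduced MRFs}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite undirected graph whose
nodes carry variables with values in a finite set, and let
$\mathcal C_{\mathcal G}$ be its set of maximal cliques. As in \cite{BK}, MRFs
are strictly positive and are given in factorized form,
$p(\mathbf y)\propto\prod_{c\in\mathcal C_{\mathcal G}}\Psi_c(\mathbf y_c)$
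with clique potentials $\Psi_c>0$. Fix the variables on a set
$\mathcal M\subset\mathcal V$ at a value $\mathbf u$, called the context, and
write $\bz$ for the others. The conditional distribution
\begin{equation}\label{eq:q}
 q(\bz)=\frac{W(\bz)}{\sum_{\bz'}W(\bz')},\qquad
 W(\bz)=\prod_{c\in\mathcal C_{\mathcal G}}\Psi_c(\bz_c,\mathbf u_c),
\end{equation}
is a \textbf{reduced MRF} (rMRF). Ordinary MRFs are the case
$\mathcal M=\emptyset$. We suppress $\mathbf u$ from now on.

\subsection{An elementary inequality}
For a real random variable $X$ with finite mean $a$, taking expectations in
$e^X\ge e^a(1+X-a)$ gives
\begin{equation}\label{eq:jensen}
 e^{E[X]}\le E[e^X],
\end{equation}
with equality when $X$ is constant. This is P\'olya's proof of the weighted
arithmetic--geometric mean inequality, see \cite{Eb}.

\section{Formulation of the UQ Problem}\label{sec:form}

\subsection{Alternative models}
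Let $\tq\propto\tilde W$ be a second rMRF with the same nodes and context,
built as in \eqref{eq:q} from potentials $\tilde\Psi_{\tilde c}$ on a graph
$\tilde{\mathcal G}=(\mathcal V,\tilde{\mathcal E})$. In the terminology of
\cite{BK}, it is of \textbf{Type I} if $\tilde{\mathcal E}=\mathcal E$, and of
\textbf{Type II} if edges have been added.

\subsection{The total excess factor}
For both types the total excess factor is $\Phi=\tilde W/W$. Hence, for every
function $g$,
\begin{equation}\label{eq:change}
 E_{\tq}[g]=\frac{\sum_{\bz}g\,\Phi\,W}{\sum_{\bz}\Phi\,W}
 =\frac{E_q[g\,\Phi]}{E_q[\Phi]} .
\end{equation}

\begin{remark}
In \cite[Section~3.1]{BK} the same function is assembled clique by clique.
Assign each $c\in\mathcal C_{\mathcal G}$ to one maximal clique
$\pi(c)\supseteq c$ of $\tilde{\mathcal G}$, and form the local factors
$\tilde\Psi_{\tilde c}/\prod_{\pi(c)=\tilde c}\Psi_c$. The cases distinguished
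there are those in which $\tilde c$ receives itself, one smaller clique,
several cliques, or none. In every case the local factors multiply to
$\tilde W/W$, which is the identity used in \cite[Appendix~B.1]{BK}. The case
distinction is useful for evaluating $\Phi$, but the proof does not need it.
\end{remark}

\section{Main Results}\label{sec:main}

\subsection{Quantities of Interest}
A QoI is a real function $f$ of $\bz$. Given $C\in\mathbb R$, define $\kappa$
by
\begin{equation}\label{eq:kappa}
 \Phi=e^{Cf+\kappa}.
\end{equation}
This is the convention of \cite[Lemma~3.4(b)]{BK} and of the applications
there. (Display (4.3) of \cite{BK} has the opposite sign on $\kappa$.
Example~\ref{ex:spin} below has $\kappa=0$ and applies to either reading.)
When $f$ is a sufficient statistic, $C$ is the change in its weight and
$\kappa$ is the rest of the perturbation. We write
\begin{equation}\label{eq:B}
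 \Lambda(t)=\log E_q[e^{tf}],\qquad
 B_C(t)=\Lambda(t)-\log E_q[\Phi]+\frac{E_q[\kappa\,\Phi]}{E_q[\Phi]} .
\end{equation}

\subsection{UQ bounds}

\begin{theorem}\label{thm:main}
Let $q$ be an rMRF, let $\tq$ be an alternative model of Type I or II with
total excess factor $\Phi$, and let $f$ be a QoI.

\smallskip
\noindent{\rm(a)} We have
\begin{equation}\label{eq:a}
 \pm E_{\tq}[f]\le\inf_{\lambda>0}\frac1\lambda
 \Big\{\log E_q[e^{\pm\lambda f}]
 +\frac{E_q[\Phi\log\Phi]}{E_q[\Phi]}-\log E_q[\Phi]\Big\}.
\end{equation}
{\rm(b)} For every $C\in\mathbb R$, with $\kappa$ as in \eqref{eq:kappa},
\begin{equation}\label{eq:b}
 \pm E_{\tq}[f]\le\inf_{\lambda>\pm C}\frac1{\lambda\mp C}
 \Big\{\log E_q[e^{\pm\lambda f}]-\log E_q[\Phi]
 +\frac{E_q[\kappa\,\Phi]}{E_q[\Phi]}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
For real $t$ we have $e^{(t-C)f-\kappa}=e^{tf}/\Phi$. So \eqref{eq:jensen} and
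\eqref{eq:change} give
\begin{equation}\label{eq:key}
 (t-C)E_{\tq}[f]-\frac{E_q[\kappa\,\Phi]}{E_q[\Phi]}
 \;\le\;\log E_{\tq}\Big[\frac{e^{tf}}{\Phi}\Big]
 \;=\;\log\frac{E_q[e^{tf}]}{E_q[\Phi]} .
\end{equation}
Put $t=\pm\lambda$ and divide by $\lambda\mp C>0$ to get (b). The case $C=0$,
$\kappa=\log\Phi$ is (a).
\end{proof}

\begin{remark}
The one inequality used cannot be avoided, because the theorem contains it. For
a single node, a constant $\Phi$ and $\lambda=1$, the upper bound in
\eqref{eq:a} reads $E_q[f]\le\log E_q[e^f]$. Every proof of (a) therefore
proves \eqref{eq:jensen} on finite spaces. The proof above adds to
\eqref{eq:jensen} only a substitution.
\end{remark}

\begin{remark}
Finiteness plays no role. The proof is unchanged on any probability space on
which $d\tq=\Phi\,dq/E_q[\Phi]$ with $\Phi>0$ and $f,\log\Phi\in L^1(\tq)$. The
value $\Lambda(t)=+\infty$ is allowed, and unbounded QoIs need no truncation.
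\end{remark}

\subsection{Comparison with the printed statement}
Part (a) is exactly \cite[Theorem~4.1(a)]{BK}. The printed part (b) asserts,
for $C<1$ and $C\neq0$, that
\begin{equation}\label{eq:printed}
 \pm E_{\tq}[f]\le\frac1{1-C}\,\inf_{\lambda>0}\frac{B_C(\pm\lambda)}{\lambda}.
\end{equation}
Its numerator is the expression in braces in \eqref{eq:b}.

\begin{example}[One spin]\label{ex:spin}
Take one node with values $z=\pm1$ and potential $e^{wz}$. Let $w=0$ in the
baseline and $w=C$ in the alternative model, which is thus of Type I, and let
$f(z)=z$. Then $\Phi=e^{Cf}$, $\kappa=0$, and
\[
 E_{\tq}[f]=\tanh C,\qquad B_C(t)=\log\cosh t-\log\cosh C .
\]
For $C<1$, $C\ne0$ we have $B_C(0)<0$. Letting $\lambda\downarrow0$ shows that
the right-hand side of \eqref{eq:printed} is $-\infty$ for both signs. So
\eqref{eq:printed} is false, and no other positive prefactor would repair it.
The right-hand side of \eqref{eq:b} is the exact value $\pm\tanh C$, approached
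as $\lambda\downarrow\pm C$.
\end{example}

At a single value $t=\pm\lambda$, the printed bound says that
\begin{equation}\label{eq:single}
 (1-C)\,t\,E_{\tq}[f]\le B_C(t).
\end{equation}
The next statement determines which of these inequalities hold in general.

\begin{proposition}\label{prop:printed}
Fix $C<1$ and $t\ne0$. If $C=0$ or $t=1$, then \eqref{eq:single} is one of the
inequalities in Theorem~\ref{thm:main}{\rm(b)}. Otherwise, for all $q$, $\tq$
and $f$, there is a constant $a$ such that \eqref{eq:single} fails for the QoI
$f+a$.
\end{proposition}

\begin{proof}
Inequality \eqref{eq:key} reads $(t-C)E_{\tq}[f]\le B_C(t)$, and
$(t-C)-(1-C)t=C(t-1)$. This gives the first claim. Replacing $f$ by $f+a$
replaces $\kappa$ by $\kappa-Ca$ and adds $(t-C)a$ to $B_C(t)$. The right-hand
side of \eqref{eq:single} minus its left-hand side therefore changes by
$C(t-1)a$, which takes arbitrarily negative values when $C(t-1)\neq0$.
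\end{proof}

\begin{remark}
The argument of \cite[Appendix~B.2]{BK} starts at $t=1$, where
\eqref{eq:single} is correct, and then replaces $f$ by $\pm\lambda f$. To
preserve \eqref{eq:kappa}, one must at the same time replace $C$ by
$\pm C/\lambda$. This turns $(1-C)\lambda$ into $\lambda\mp C$, so \eqref{eq:b}
is the statement to which that argument leads. One can also read \eqref{eq:b}
as \eqref{eq:a} for the baseline proportional to $e^{Cf}q$, relative to which
the excess factor is $e^\kappa$.
\end{remark}

\subsection{Tightness of the UQ bounds}
For $\tau\in\mathbb R$ let $q^\tau=e^{\tau f-\Lambda(\tau)}q$. After joining by
edges all nodes on which $f$ depends, we can absorb $e^{\tau f}$ into one
clique potential. Thus $q^\tau$ is an alternative model of Type I or II with
$\Phi=e^{\tau f}$. The following is \cite[Theorem~4.2]{BK} with \eqref{eq:b} in
place of \eqref{eq:printed}. There it is deduced from \cite[Theorem~2]{GKRW}.
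Constant QoIs must be excluded, since for them $q^\tau=q$.

\begin{theorem}\label{thm:tight}
Let $f$ be nonconstant, let $A_\pm$ be the set where $\pm f$ is maximal, and
let $0<\eta<-\log q(A_\pm)$. There is a unique $\lambda_\pm$ with
$\pm\lambda_\pm>0$ and $R(q^{\lambda_\pm}\|q)=\eta$. For $\tq=q^{\lambda_\pm}$,
the bound \eqref{eq:a} with the corresponding sign is an equality. So are both
bounds \eqref{eq:b} with $C=\lambda_\pm$ and $\kappa=0$.
\end{theorem}

A direct proof is given in Appendix~\ref{app:tight}.

\section{UQ for the Ising Model}\label{sec:ising}

\subsection{Baseline and alternative models}
Let $\Delta\subset\mathbb Z^d$ be finite and nonempty, let $\beta>0$, and fix
spins $\bar\sigma$ outside $\Delta$. Let $J$ and $F$ be symmetric, translation
invariant, absolutely summable interactions that vanish on the diagonal. For
$\sigma\in\{\pm1\}^\Delta$ put
\[
 H^{J,h}(\sigma)=-\frac12\sum_{x,y\in\Delta}J(x,y)\sigma_x\sigma_y
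 -\sum_{x\in\Delta,\,y\notin\Delta}J(x,y)\sigma_x\bar\sigma_y
 -h\sum_{x\in\Delta}\sigma_x .
\]
We compare $q\propto e^{-\beta H^{J,h}}$ with
$\tq\propto e^{-\beta H^{J+F,\tilde h}}$, regarding both as MRFs on the
complete graph on $\Delta$. The QoI is the magnetization
$m=|\Delta|^{-1}\sum_{x\in\Delta}\sigma_x$. The baseline pressure and the bulk
and boundary sizes of the perturbation are
\[
 P(h)=\frac{\log\sum_\sigma e^{-\beta H^{J,h}(\sigma)}}{\beta|\Delta|},\qquad
 \mathcal F=\sum_{x}|F(0,x)|,\qquad
 b_\Delta=\frac1{|\Delta|}\sum_{x\in\Delta,\,y\notin\Delta}|F(x,y)| .
\]

\subsection{Finite-size bounds}

\begin{corollary}\label{cor:ising}
For all $h,\tilde h\in\mathbb R$,
\begin{equation}\label{eq:ising}
 \pm E_{\tq}[m]\le\inf_{s>0}
 \frac{P(\tilde h\pm s)-P(\tilde h)+\mathcal F+b_\Delta}{s}.
\end{equation}
\end{corollary}

The proof is in Appendix~\ref{app:ising}. Suppose that $\Delta$ is a cube with
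outermost layer $\partial\Delta$, and that $F$ has range $R_F$. At most $R_F$
layers contribute to $b_\Delta$, each with at most $|\partial\Delta|$ sites, so
$b_\Delta\le\mathcal F R_F|\partial\Delta|/|\Delta|$. For $\tilde h=h$ and
$s=\lambda/\beta$, \eqref{eq:ising} then gives the bound that
\cite[Section~6.3]{BK} draws from part (b). The phase diagrams plotted in
\cite{BK} have $\tilde h=h$, so the correction does not affect them.

For $\tilde h\ne h$, the bound in \cite{BK} centers the pressure at $h$ and has
the prefactor $1/(1-\beta(\tilde h-h))$. It should be replaced by
\eqref{eq:ising}. Indeed, for $J=F=0$, $\beta=1$, $h=0$ and $\tilde h=-1$,
letting $\lambda\to\infty$ in that bound gives $|E_{\tq}[m]|\le1/2$, whereas
$|E_{\tq}[m]|=\tanh1>1/2$.

\medskip
\noindent\textbf{Conclusion.}
Both UQ bounds for MRFs are the arithmetic--geometric mean inequality for the
function $e^{tf}/\Phi$ under the alternative model. The graph is needed only to
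evaluate $\Phi$. Written in this way, the proof covers both types of
alternative models and both classes of QoIs together, and it determines the
correct denominator for sufficient statistics.

\appendix
\section{Remaining proofs}

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
Existence and uniqueness follow from the usual computation for exponential
families, compare \cite{DKPP,GKRW}. Differentiating finite sums gives
$\Lambda'(\tau)=E_{q^\tau}[f]$ and
$\Lambda''(\tau)=\operatorname{Var}_{q^\tau}(f)>0$. The function
\[
 r(\tau)=R(q^\tau\|q)=\tau\Lambda'(\tau)-\Lambda(\tau)
\]
has $r(0)=0$ and $r'(\tau)=\tau\Lambda''(\tau)$. It is therefore continuous and
strictly increasing in $|\tau|$ on each half-line. As $\tau\to\pm\infty$ we
have $q^\tau\to q(\,\cdot\mid A_\pm)$, so $r(\tau)\to-\log q(A_\pm)$. Hence
$\lambda_\pm$ exists and is unique.

Now let $\tau=\lambda_\pm$ and $\Phi=e^{\tau f}$. At $t=\tau$ the function
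$e^{tf}/\Phi$ is constant, so \eqref{eq:key} is an equality. With $C=0$, this
says that \eqref{eq:a}, taken with the sign of $\tau$, is attained at
$\lambda=|\tau|$. With $C=\tau$ and $\kappa=0$ we have, for either sign and
$t=\pm\lambda$,
\[
 \frac{B_\tau(\pm\lambda)}{\lambda\mp\tau}
 =\pm\frac{\Lambda(t)-\Lambda(\tau)}{t-\tau}
 \longrightarrow\pm\Lambda'(\tau)=\pm E_{\tq}[f]
 \qquad\text{as }\lambda\downarrow\pm\tau .
\]
Thus both bounds \eqref{eq:b} are equalities. \qed

\subsection{Proof of Corollary~\ref{cor:ising}}\label{app:ising}
Equation \eqref{eq:kappa} holds with $f=|\Delta|m$, $C=\beta(\tilde h-h)$ and
$\kappa=-\beta H^{F,0}$. Since
$\sum_{x,y\in\Delta}|F(x,y)|=|\Delta|(\mathcal F-b_\Delta)$, we have
$|\kappa|\le K:=\frac12\beta|\Delta|(\mathcal F+b_\Delta)$. Consequently
$\log E_q[\Phi]\ge\Lambda(C)-K$ and $E_q[\kappa\Phi]/E_q[\Phi]\le K$, so that
\[
 B_C(t)\le\Lambda(t)-\Lambda(C)+2K
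 =\beta|\Delta|\big(P(h+t/\beta)-P(\tilde h)+\mathcal F+b_\Delta\big).
\]
In \eqref{eq:b} take $\lambda=\pm C+\beta s$, which corresponds to
$t=C\pm\beta s$, and divide by $|\Delta|$. \qed

\end{document}
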